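# Attaining the efficiency bound for Cramér-von Mises indices of smooth codes: a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency bound for the Cramér-von Mises index in the Given-Data setting was computed by Klein, Lagnoux, Nguyen and Rochet. Known ways of reaching it rely on good estimates of the conditional distribution function, which may be discontinuous even when the computer code is smooth. We determine when smoothness of the code suffices. The $d$ inputs of interest are uniform on the unit cube, the other inputs are arbitrary and unobserved, and the output is real with a bounded density. The code has $s\ge2$ bounded derivatives ($s$ an integer) in the inputs of interest. We prove that the bound can be attained uniformly over this class if and only if $d\le 2s+1$. For the Sobol' index of the same codes, $d<4s$ is enough. When $d\ge s(s+1)$, we also show that the minimax rate is $n^{-(s+1)/d}$, up to arbitrarily small powers of $n$.

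## 1 Introduction

Global sensitivity analysis measures the influence of an input $X$ on the output $Y=G(X,W)$ of a computer code. The Sobol' index does so through the conditional mean of $Y$. The Cramér-von Mises index [7, 9], which is also the limit of Chatterjee's rank correlation [5], uses the conditional distribution function $p(z|x)=\mathbb P(Y\le z\,|\,X=x)$.

Klein, Lagnoux, Nguyen and Rochet [10] derived the efficient influence functions of both indices under two designs. In the Pick-Freeze setting, empirical estimators attain the bounds in any dimension. In the Given-Data setting, where only an i.i.d. sample of $(X,Y)$ is available, they suggest proceeding as for the Sobol' index, from an accurate preliminary estimator of $p$. Dette and Han [6] have since developed cross-fitted efficient estimators along these lines. For the nearest-neighbour estimator of [2], Azadkia, Chen and Han [3] obtain the rate $n^{-1/2}$ after a bias correction, assuming that $p(z|\cdot)$ has $\lfloor d/2\rfloor+1$ bounded derivatives.

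However, what a practitioner can usually assess is the regularity of $G$. This passes to the conditional mean but not to $p$. For instance, if $G(x,w)=x_1+w$ and $W$ is a Bernoulli variable, then $p(z|\cdot)$ is discontinuous. It is thus unclear whether the two indices are equally hard to estimate for a given code.

We show that they are not. For codes with $s\ge 2$ bounded derivatives in $x$, uniform inputs and a bounded output density, the bound of [10] is uniformly attainable exactly when $d\le 2s+1$. The Sobol' bound is attainable up to $d=4s-1$. With two derivatives and seven inputs, the Sobol' index can thus be estimated efficiently, whereas the minimax rate for the Cramér-von Mises index is essentially $n^{-3/7}$.

The critical quantity $n^{-(s+1)/d}$ is a product of two factors. The closest design points lie at distance $n^{-2/d}$, and the slope of the code between them is only known up to $n^{-(s-1)/d}$. A similar interplay of two scales was recently found for variance estimation under rough design, with the different rate $n^{-2(s+1)/(d+4)}$, by Dobriban, Mukherjee, Robins and Wang [8] and by Aronow and Lopatto [1]. There, a single regression function has to be removed. Here, each observation lies on its own unobserved function $G(\cdot,W_i)$, and our estimator imputes these functions. We also use two classical ideas: projection $U$-statistics for quadratic functionals [4, 11, 13], and moment matching for lower bounds [12].

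Section 2 describes the model and states the main result. Section 3 collects two lemmas on smooth functions. The lower bound is proved in Section 4, and the estimator is built in Section 5.

## 2 Sensitivity indices of smooth codes

**The index and its efficiency bound.** Let $X$ be uniform on $[0,1]^d$ and independent of $W$, and let $Y=G(X,W)$ be real with law $Q$ and continuous c.d.f. $F_Y$. Set $\psi_z=\mathbb E[p(z|X)^2]$ and $\Psi=\int\psi_z\,dQ(z)$. The Cramér-von Mises index is
$$SI=6\Psi-2=1-3\,\mathbb E|F_Y(Y)-F_Y(Y')|,\tag{1}$$
where $Y'=G(X,W')$ is the Pick-Freeze copy of $Y$. By [10, Section 5.4], the efficient influence function of $\Psi$ in the non-parametric Given-Data model is
$$\widetilde\Psi(x,y)=\varphi(x,y)-a(x)+\psi_y-2\Psi,$$
where
$$\varphi(x,y)=2\int\mathbf 1_{\{y\le z\}}\,p(z|x)\,dQ(z),\qquad a(x)=\int p(z|x)^2\,dQ(z).$$

**The model.** Fix an integer $s\ge2$ and $L\ge2$. Let $\mathcal F$ be the set of functions on $[0,1]^d$ whose weak derivatives of order $0,\dots,s$ are bounded by $L$. The model $\mathcal G$ consists of all codes $G$ and laws of $W$ such that

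- the random function $\Gamma=G(\cdot,W)$ belongs to $\mathcal F$ almost surely;
- $Y$ has a density bounded by $L$.

The second condition fixes the scale of the output, to which the index is insensitive. We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with $Y_i=\Gamma_i(X_i)$. The functions $\Gamma_i$ are not observed. Estimators may be randomized.

In line with [14, Lemma 25.23], we say that an estimator *attains the bound over $\mathcal G$* if
$$\widehat{SI}_n=SI+\frac6n\sum_{i=1}^n\widetilde\Psi(X_i,Y_i)+o_{\mathbb P}(n^{-1/2})\tag{2}$$
uniformly over $\mathcal G$. All stochastic orders below are uniform over $\mathcal G$.

**Theorem 2.1.** *Let $s\ge2$ be an integer and $L\ge2$.*

1. *Some estimator attains the bound over $\mathcal G$ if and only if $d\le2s+1$.*
2. *If $d>2s+2$, no estimator has error $O_{\mathbb P}(n^{-1/2})$ over $\mathcal G$.*
3. *If $d\ge s(s+1)$, the error $O_{\mathbb P}(n^{-\rho})$ is achievable over $\mathcal G$ for every $\rho<(s+1)/d$, and the error $o_{\mathbb P}(n^{-(s+1)/d})$ is not.*

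*Proof of Theorem 2.1.* We combine Theorems 4.2 and 5.1 below. The exponent $\rho^*$ of Theorem 5.1 exceeds $1/2$ for $d\in\{2s,2s+1\}$. The case $d<2s$ reduces to $d=2s$ by appending independent uniform dummy inputs, which changes neither $\Psi$ nor $\widetilde\Psi$.

If $d\ge2s+2$, then $n^{-(s+1)/d}\ge n^{-1/2}$. On the codes of Theorem 4.2, $\widetilde\Psi$ is centered and tends to zero uniformly. Hence (2) would give an error $o_{\mathbb P}(n^{-1/2})$ on these codes, which that theorem excludes. This proves item 1, and item 2 follows directly from Theorem 4.2.

Finally, for $d\ge s(s+1)$ we have $\rho^*=(s+1)/d\le1/2$, which gives item 3. ∎

**Remark 2.2.** The conditional mean $\mathbb E[\Gamma]$ belongs to $\mathcal F$. The projection $U$-statistic for the Sobol' numerator with mesh $\delta$ therefore has bias $O(\delta^{2s})$ and degenerate variance $O(n^{-2}\delta^{-d})$. Both are negligible for a suitable $\delta$ when $d<4s$, which is the classical condition for efficiency [11, 13]. The two indices thus behave differently throughout the range $2s+2\le d\le4s-1$.

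**Remark 2.3.** For $s=2$, items 1 and 3 cover every dimension. For $s\ge3$ and $2s+2\le d<s(s+1)$, we only locate the minimax exponent between $\rho^*$ and $(s+1)/d$. Our estimator uses $s$, $L$ and the law of $X$, and we make no claim about its computational cost. Knowing the law of $X$ may allow an influence function with a smaller variance than $\widetilde\Psi$. The proof of the negative part of item 1 applies to it unchanged.

## 3 Background on smooth functions

We write $\lesssim$ for an inequality up to a constant depending only on $s$, $d$, $L$ and fixed tuning parameters. Set $\beta=s/(s-1)$. We use two standard facts.

- The set $\mathcal F$ is compact for the uniform norm. For $t\le1$, it has a $t$-net of log-cardinality $\lesssim t^{-d/s}$ [15, Theorem 2.7.1].
- For $f,\tilde f\in\mathcal F$, the Landau–Kolmogorov inequality gives $\|\nabla(f-\tilde f)\|_\infty\lesssim\|f-\tilde f\|_\infty^{1/\beta}$.

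The first lemma concerns regions where a function is nearly flat.

**Lemma 3.1.** *Let $M\ge1$ be a fixed integer, $0<b\le1$ and $\delta^s\le b\varepsilon$. Let $\chi:\mathbb R\to\mathbb R$ satisfy $|\chi^{(j)}|\lesssim\varepsilon^{-j}$ for $1\le j\le M$. Suppose that $g\in2\mathcal F$ has oscillation $\lesssim b\varepsilon$ on a convex set of diameter $\lesssim\delta$. Then, on this set, $\chi\circ g$ is uniformly within $O(\delta^s/\varepsilon+b^M)$ of a polynomial of degree less than $Ms$.*

*Proof of Lemma 3.1.* Replace $g$ by its Taylor polynomial $P$ of degree $s-1$ at a point $x_0$ of the set. This costs $O(\delta^s/\varepsilon)$, and $|P-g(x_0)|\lesssim b\varepsilon$. Then replace $\chi$ by its Taylor polynomial of degree $M-1$ at $g(x_0)$, which costs $O(b^M)$. ∎

The second lemma shows that a smooth function is rarely both small and steep.

**Lemma 3.2.** *Let $g\in2\mathcal F$, let $e$ be a unit vector, and let $0<\theta\le1$ and $t\ge\theta\delta$. The set of $x\in[0,1]^d$ such that the segment $[x,x+\delta e]$ meets*
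$$Z_e(g)=\{|g|\le7t,\ |\partial_eg|\ge\theta/2\}$$
*has volume $\lesssim t\theta^{-\beta}$.*

*Proof of Lemma 3.2.* Restrict $g$ to a line of direction $e$. Cut the part of this line lying in the cube into $O(\theta^{-1/(s-1)})$ pieces, on each of which $g'$ is within $\theta/8$ of a polynomial $q$ of degree at most $s-2$.

In each piece, the set $\{|q|\ge3\theta/8\}$ contains $\{|g'|\ge\theta/2\}$ and is a union of at most $2s$ intervals. On each of these intervals $|g'|\ge\theta/4$, so $|g|\le7t$ holds only on a subinterval of length at most $56t/\theta$. Enlarging these subintervals by $\delta\le t/\theta$ gives a total length $\lesssim(t/\theta)\theta^{-1/(s-1)}=t\theta^{-\beta}$. We conclude by Fubini's theorem. ∎

## 4 A lower bound in the Given-Data setting

We hide a small additive noise behind a random smooth function. To do so, we must be able to move this function at one design point while keeping it fixed at all the others. Throughout this section, $d\ge3$.

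### 4.1 Interpolation at random points

Let $h=\lambda n^{-1/d}$ with $\lambda>0$. Call $X_j$, $j\ne i$, a *neighbour* of $X_i$ if $z_j=(X_j-X_i)/h\in[-3,3]^d$. For a polynomial $P(t)=\sum_\alpha P_\alpha t^\alpha$, define the submultiplicative norm $\|P\|=\sum_\alpha|P_\alpha|5^{|\alpha|}$.

**Lemma 4.1.** *If $\lambda$ is small enough, depending only on $d$, then for each $i$ there is a polynomial $P_i$, depending on the design, such that $P_i(0)=1$, $P_i(z_j)=0$ for every neighbour $X_j$, and*
$$\mathbb P(\|P_i\|>\tau)\le\tau^{-d}\qquad\text{for all }\tau>0.$$

*Proof of Lemma 4.1.* Take $P_i=1$ if there is no neighbour. We may assume $\tau\ge1$. Label the rescaled neighbours $z_1,\dots,z_k$, with $z_1$ the nearest, and put $l_z(t)=1-\langle t,z\rangle/|z|^2$. Constants $C$ depend only on $d$. We compare two candidates.

The first is $\prod_jl_{z_j}$. Its norm is at most $Z_1/|z_1|$, where
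$$Z_1=C^k\prod_{j\ge2}|z_j|^{-1}.$$

For the second, let $\vartheta_j$ be the angle between $z_1$ and $z_j$. There is a linear form $\mu_j$ with $\mu_j(z_1)=0$, $\mu_j(z_j)=1$ and $\|\mu_j\|\le C/(|z_j|\sin\vartheta_j)$. The polynomial
$$l_{z_1}(t)-\sum_{j\ge2}l_{z_1}(z_j)\,\mu_j(t)\prod_{m\ne1,j}l_{z_m-z_j}(t-z_j)$$
takes the required values. Since $|l_{z_1}(z_j)|\le2|z_j|/|z_1|$, its norm is at most $Z_2/|z_1|$, where
$$Z_2=C^k\Big(1+\sum_{j\ge2}\frac1{\sin\vartheta_j}\prod_{m\ne1,j}|z_m-z_j|^{-1}\Big).$$

Let $P_i$ be the candidate with the smaller norm, so that $\|P_i\|\le(Z_1Z_2)^{1/2}/|z_1|$. We have
$$\int_{[-3,3]^d}|z'|^{-d/2}|z'-z|^{-d/2}\,dz'\le C\log(C/|z|).$$
Moreover, $(\sin\vartheta)^{-d/2}$ is integrable on the sphere because $d\ge3$, and $\int_0^Cu^{d/2-1}\log^m(C/u)\,du\le C^{m+1}m!$. Hence, for every direction of $z_1$,
$$\int(Z_1Z_2)^{d/2}\,dz_2\cdots dz_k\le C^k(k-1)!.$$

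Given $X_i$, the probability of having exactly $k$ neighbours, with $(z_1,\dots,z_k)$ in a given set, is at most $\lambda^{dk}/(k-1)!$ times the volume of that set. The event $\|P_i\|>\tau$ forces $|z_1|<(Z_1Z_2)^{1/2}/\tau$, and the right-hand side does not depend on $|z_1|$. Integrating first in $|z_1|$, we get
$$\mathbb P(\|P_i\|>\tau)\le\tau^{-d}\sum_{k\ge1}(C\lambda^d)^k\le\tau^{-d}$$
for $\lambda$ small. ∎

### 4.2 The lower bound

**Theorem 4.2.** *Let $s\ge2$, $d\ge3$ and $L\ge2$. There exist $c>0$ and, for $n$ large, families $\mathcal G_n\subset\mathcal G$ of codes of the form $Y=f(X)+\sigma W$ such that*
$$\inf_{\widehat{SI}_n}\ \sup_{\mathcal G_n}\ \mathbb P\big(|\widehat{SI}_n-SI|\ge c\,n^{-(s+1)/d}\big)\ge\frac13.$$
*Moreover, $|\widetilde\Psi(X,Y)|\lesssim n^{-(s+1)/d}$ almost surely for every code in $\mathcal G_n$.*

*Proof of Theorem 4.2.*

*Step 1: the codes.* Let $\zeta$ be a smooth function equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. With $h$ as in Lemma 4.1, set
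$$f_\xi(x)=x_1+c_0h^s\sum_{u\in h\mathbb Z^d\cap[0,1]^d}\ \sum_{\alpha\in\mathbb N^d}\xi_{u,\alpha}\,4^{-|\alpha|}\,\zeta\Big(\frac{x-u}h\Big)\Big(\frac{x-u}h\Big)^\alpha .$$
The coefficients $\xi_{u,\alpha}$ are i.i.d. with a smooth density supported in $[-1,1]$. The supports have bounded overlap and $\sum_\alpha(1+|\alpha|)^s2^{-|\alpha|}<\infty$. We can therefore choose $c_0$ so that the derivatives of order $j\le s$ of $f_\xi-x_1$ are bounded by $h^{s-j}/2$.

Let $\nu_0$ be the uniform law on $[0,1]$. Let $\nu_1$ have density $1+\Lambda/2$, where $\Lambda$ is the Legendre polynomial of degree $d+1$ on $[0,1]$, normalized so that $\|\Lambda\|_\infty=1$. These laws share their moments up to order $d$. For $W$ with c.d.f. $F$, we have $\mathbb E|W-W'|=2\int F(1-F)$. Since $\Lambda$ is orthogonal to quadratics,
$$\mathbb E_{\nu_0}|W-W'|-\mathbb E_{\nu_1}|W-W'|=\frac12\int_0^1\Big(\int_0^w\Lambda\Big)^2dw>0.\tag{3}$$
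The family $\mathcal G_n$ consists of the codes $Y=f_\xi(X)+\sigma W$, with $W\sim\nu_0$ or $W\sim\nu_1$, and $\sigma=c_1h^sn^{-1/d}$.

*Step 2: the indices.* Since $|\partial_1f_\xi-1|\le h/2$, the density of $Y$ is at most $1+O(h)$ everywhere and equals $1+O(h)$ on $[2h,1-2h]$. Thus $\mathcal G_n\subset\mathcal G$, and (1) yields, uniformly in $\xi$,
$$SI=1-3\sigma\big(\mathbb E|W-W'|+O(h)\big).$$
By (3), the values of $SI$ under $\nu_0$ and under $\nu_1$ lie in two intervals separated by $\gtrsim\sigma$.

Also, $p(z|X)=\mathbf 1_{\{Y\le z\}}$ unless $|z-Y|\le\sigma$. Up to errors $O(\sigma)$, we thus have $\varphi(X,Y)-a(X)=1-F_Y(Y)$, $\psi_Y=F_Y(Y)$ and $\Psi=1/2$. Hence $\widetilde\Psi(X,Y)=O(\sigma)$.

*Step 3: the distance between the two mixtures.* Condition on the design. For each $i$, choose a grid point $u$ with $|X_i-u|_\infty\le h$. The function
$$\zeta\big((x-u)/h\big)\,P_i\big((x-X_i)/h\big)$$
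equals $1$ at $X_i$ and $0$ at all other design points. Expanding it in powers of $(x-u)/h$, we write it as $f_{\xi+v_i}-f_\xi$, where $v_i$ is finitely supported and $|v_i|_1\lesssim h^{-s}\|P_i\|$. Given the other noises, the outputs therefore depend on $(\xi,W_i)$ only through $\xi+\sigma W_iv_i$.

Let $\pi$ be the joint density of the coordinates of $\xi$ in the support of $v_i$. As $\pi$ is a product density, its partial derivatives of order $d+1$ are bounded in $L^1$ by a constant that does not depend on the number of coordinates. So $w\mapsto\pi(\cdot-\sigma wv_i)$, $w\in[0,1]$, is within $O((\sigma|v_i|_1)^{d+1})$ in $L^1$ of its Taylor polynomial of degree $d$. This polynomial has the same integral under $\nu_0$ and $\nu_1$.

We now switch the laws of $W_1,\dots,W_n$ from $\nu_0$ to $\nu_1$, one at a time. The total variation distance between the two laws of the sample, averaged over $\xi$, is
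$$\lesssim\sum_{i=1}^n\mathbb E\min\big\{1,(c_1n^{-1/d}\|P_i\|)^{d+1}\big\}\lesssim n\,(c_1n^{-1/d})^d=c_1^d,$$
by Lemma 4.1. Choose $c_1$ so that this distance is at most $1/3$. Any test between the two mixtures then errs with probability at least $1/3$ under one of them. Since $\sigma\asymp n^{-(s+1)/d}$, the result follows from Step 2. ∎

**Remark 4.3.** The lower bound on the rate is not tied to indices close to $1$. Fix $\eta\in(0,1)$ and a code $G_0\in\mathcal G$ with values in $[-2,-1]$. Run a code of $\mathcal G_n$ with probability $\eta$, and $G_0$ otherwise. By (1), the resulting index is $\eta^3SI$ plus a constant depending only on $\eta$ and $G_0$. The bound thus holds, with constant $c\eta^3$, within total variation distance $\eta$ of $G_0$.

## 5 Asymptotically efficient estimators

**Theorem 5.1.** *Let $s\ge2$, $d\ge2s$ and*
$$\rho^*=\min\Big\{\frac{s+1}d,\ \frac{s^2}{(s-1)d+s}\Big\}.$$
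*For every $\rho<\rho^*$, there is an estimator such that, uniformly over $\mathcal G$,*
$$\widehat\Psi_n=\Psi+\frac1n\sum_{i=1}^n\widetilde\Psi(X_i,Y_i)+o_{\mathbb P}(n^{-1/2})+O_{\mathbb P}(n^{-\rho}).$$

The construction has three steps.

1. Decompose $\Psi$ according to the scale $\varepsilon$ at which two outputs are compared.
2. At coarse scales, compare the outputs of nearby inputs directly.
3. At fine scales, first move one output along an imputed version of its function $\Gamma_i$.

### 5.1 Decomposition into scales

**Tuning.** Fix $0<\rho<\rho^*$ and a small $\gamma>0$, and put
$$r=n^{-\rho},\qquad b=n^{-\gamma},\qquad M=\lceil1/\gamma\rceil,\qquad R=Ms.$$
It suffices to prove the expansion with $O_{\mathbb P}(n^{-\rho+3\gamma})$ as its last term. The second exponent in $\rho^*$ equals $(s+\beta)/(d+\beta)$, and
$$2s(d+\beta)-(s+\beta)(2s+d-2)=(s-\beta)(d-2s)\ge0.$$
Consequently,
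$$\rho<\frac{s+1}d,\qquad\rho<\frac{s+\beta}{d+\beta},\qquad\rho<\frac{2s}{2s+d-2}.\tag{4}$$

The scales are the dyadic numbers $\varepsilon\in[r,1]$. To each we associate the bandwidth
$$\delta=\delta_\varepsilon=\big(\varepsilon/(nr)\big)^{2/d},\qquad\text{so that}\qquad\frac{\varepsilon^2}{n^2\delta^d}=r^2.\tag{5}$$
A scale is *coarse* if $\delta<b\varepsilon$, and *fine* otherwise. The ratio $\delta_\varepsilon/\varepsilon$ decreases in $\varepsilon$ and equals $1$ at $\delta_*=(nr)^{-2/(d-2)}$. By the last inequality in (4), $\delta_*^s/r$ is a negative power of $n$.

At fine scales, $\delta\le b^{-2/(d-2)}\delta_*$. For $\gamma$ small, the scale $1$ is therefore coarse, and there is $c>0$ such that
$$\delta^s\le br\quad\text{and}\quad\varepsilon\le n^{-c}\qquad\text{at all fine scales.}\tag{6}$$

**Sample splitting.** Split the sample into three folds $I,J,K$ of equal size. From now on, $n$ denotes this size. Discarding at most two observations is harmless since $\widetilde\Psi$ is bounded. We write $\mathbb P_I$ for the empirical measure of fold $I$, and $P$ for the law of $(X,Y)$.

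Let $Q_n$ be the empirical law of the outputs in $K$. By Chernoff's inequality, with probability tending to one, $Q_n$ gives mass $\lesssim l$ to every interval of length $l\ge r$. In Sections 5.2 and 5.3, we condition on $K$ and work on this event.

**The kernels.** Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $H_\varepsilon=H(\cdot/\varepsilon)$ for $\varepsilon\le1$, and $H_2=0$. Define
$$H^\pm_\varepsilon=H_\varepsilon\pm H_{2\varepsilon},\qquad p_\varepsilon(z|x)=\mathbb E\,H_\varepsilon(z-\Gamma(x)),\qquad p_\varepsilon^\pm=p_\varepsilon\pm p_{2\varepsilon},$$
$$k_\varepsilon(y,y')=\int H^-_\varepsilon(z-y)\,H^+_\varepsilon(z-y')\,dQ_n(z).$$
For $\varepsilon<1$, the function $H_\varepsilon^-$ is supported in $[-2\varepsilon,2\varepsilon]$. Hence
$$|\partial_{y'}^jk_\varepsilon|\lesssim\varepsilon^{1-j}\quad(0\le j\le M),\qquad\partial_{y'}k_\varepsilon=0\ \text{ if }\varepsilon<1\text{ and }|y-y'|>4\varepsilon.\tag{7}$$

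With $\Gamma'$ an independent copy of $\Gamma$, the target at scale $\varepsilon$ is
$$\Psi_\varepsilon=\mathbb E\,k_\varepsilon(\Gamma(X),\Gamma'(X))=\int\mathbb E\big[p_\varepsilon(z|X)^2-p_{2\varepsilon}(z|X)^2\big]\,dQ_n(z).$$
These terms telescope. Since $\mathbb E|p_\varepsilon(z|X)-p(z|X)|\le\mathbb P(|Y-z|\le\varepsilon)\le2L\varepsilon$, we obtain
$$\sum_\varepsilon\Psi_\varepsilon=\int\psi_z\,dQ_n(z)+O(r).\tag{8}$$

### 5.2 Coarse scales

Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $R$, on a regular grid with mesh in $[\delta/2,\delta]$. Let $\Pi(x,x')$ be its kernel, and set
$$T_\varepsilon=\frac1{n^2}\sum_{i\in I,\,j\in J}\Pi(X_i,X_j)\,k_\varepsilon(Y_i,Y_j).$$
At every scale, $\overline T_\varepsilon$ will denote the average of $T_\varepsilon$ and of its version with $I$ and $J$ exchanged.

**Proposition 5.2.** *We have*
$$\sum_{\varepsilon\text{ coarse}}(\overline T_\varepsilon-\Psi_\varepsilon)=(\mathbb P_{I\cup J}-P)\varphi+o_{\mathbb P}(n^{-1/2})+O_{\mathbb P}(r\log n).$$

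*Proof of Proposition 5.2.* Apply Lemma 3.1 to $\Gamma$ on each cell, then average over $\Gamma$. This gives
$$\|(\mathrm{Id}-\Pi)\,p^\pm_\varepsilon(z|\cdot)\|_2\lesssim\delta^s/\varepsilon+1/n.\tag{9}$$
The bias of $T_\varepsilon$ is $-\int\langle(\mathrm{Id}-\Pi)p^-_\varepsilon,(\mathrm{Id}-\Pi)p^+_\varepsilon\rangle\,dQ_n$. Since $d\ge2s$, the quantity $\delta_\varepsilon^{2s}/\varepsilon^2$ is nonincreasing in $\varepsilon$. Coarse scales exceed $\delta_*$, so the bias is $\lesssim\delta_*^{2s-2}+n^{-2}\lesssim r$.

As $\iint\Pi(x,x')^2\,dx\,dx'\lesssim\delta^{-d}$, the degenerate term in the Hoeffding decomposition of $T_\varepsilon$ has variance $\lesssim r^2$, by (5) and (7). The linear term of $\overline T_\varepsilon$ is $\mathbb P_{I\cup J}-P$ applied to
$$(x,y)\mapsto\int\big[H_\varepsilon^-(z-y)\,\Pi p^+_\varepsilon(z|x)+H_\varepsilon^+(z-y)\,\Pi p^-_\varepsilon(z|x)\big]\,dQ_n(z).$$
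By (9), removing $\Pi$ changes this function by $O(b)$ in $L^2(P)$. Summed over the $O(\log n)$ scales, this change contributes $o_{\mathbb P}(n^{-1/2})$.

Without $\Pi$, the integrand is $2(H_\varepsilon p_\varepsilon-H_{2\varepsilon}p_{2\varepsilon})$. The sum over coarse scales therefore telescopes to
$$2\int H_{\varepsilon_0}(z-y)\,p_{\varepsilon_0}(z|x)\,dQ_n(z),$$
where $\varepsilon_0\to0$ is the smallest coarse scale. This integrand is monotone in $z$. Replacing $Q_n$ by $Q$ thus costs at most a constant times their Kolmogorov distance. Removing the smoothing then costs $O(\varepsilon_0)$. So the function converges uniformly to $\varphi$ in probability. It depends only on $K$, and the result follows. ∎

### 5.3 Fine scales

**A kernel of high order.** Let $V$ be uniform on $[0,d^{-1/2}]^d$. For $x$ in the cube, let $v(x)$ have coordinates $V_l$ if $x_l\le1/2$, and $-V_l$ otherwise. The segment $[x,x+\delta v(x)]$ then lies in the cube and has length at most $\delta$. Define $\kappa$ by
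$$\int\kappa(x,x')\,u(x')\,dx'=\sum_{j=1}^R(-1)^{j-1}\binom Rj\,\mathbb E_V\,u\big(x+j\delta v(x)/R\big).$$
We have $|\kappa(x,x')|\lesssim\delta^{-d}\mathbf 1_{\{|x-x'|\le\delta\}}$. Up to sign, $\int\kappa(x,x')u(x')\,dx'-u(x)$ is an average of finite differences of order $R$ along the segment.

**Imputation.** For $f,g\in\mathcal F$, set
$$A_{x,g}(x',y')=\kappa(x,x')\,k_\varepsilon\big(g(x),\,g(x)+y'-g(x')\big),$$
$$\ell(f;x,g)=\int A_{x,g}(x',f(x'))\,dx'-k_\varepsilon(g(x),f(x)),$$
$$\bar\ell(f;x,g)=\ell(f;x,g)-\int\ell(f;x'',g)\,dx''.$$
Thus $\ell$ is the error made when $f$ is read near $x$, rather than at $x$, and moved back along $g$. We choose functions $g_i\in\mathcal F$, $i\in I$, that minimize
$$D(g)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i\in I}\bar\ell(f;X_i,g_i)\Big|\qquad\text{subject to}\qquad g_i(X_i)=Y_i\ \text{ for all } i\in I.$$
A measurable minimizer exists by compactness and continuity. The unobserved functions $\Gamma_i$ satisfy the constraints, whence
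$$D(g)\le D(\Gamma).\tag{10}$$
We do not need $g_i$ to be close to $\Gamma_i$. Inequality (10) is the only property of the minimizer that we use.

The estimator at a fine scale is
$$T_\varepsilon=\frac1{n^2}\sum_{i\in I,\,j\in J}\big(A_{X_i,g_i}+B_{g_i}\big)(X_j,Y_j),$$
where
$$B_g(x',y')=k_\varepsilon(g(x'),y')-\int A_{x,g}(x',y')\,dx.$$

**Lemma 5.3.** *At every fine scale, $\mathbb E\,D(\Gamma)\lesssim r\,b^{-\beta}\log n$.*

*Proof of Lemma 5.3.* Put
$$\theta=b\varepsilon/\delta\le1,\qquad t=\max(\varepsilon,\delta^{s/2}),\qquad N=nt\theta^{-\beta}+t^{-d/s}.$$
Since $X_i$ is independent of $\Gamma_i$, the variable $\bar\ell(f;X_i,\Gamma_i)$ is centered given $\Gamma_i$. By symmetrization and Jensen's inequality, it suffices to bound, for each fixed $V$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i\in I}\xi_i\,\ell_i(f)\Big|.$$
Here the $\xi_i$ are independent random signs. The term $\ell_i(f)$ is the finite difference of order $R$, along $S_i=[X_i,X_i+\delta v(X_i)]$, of the function
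$$x'\mapsto k_\varepsilon\big(Y_i,\,Y_i+(f-\Gamma_i)(x')\big).$$
By (7), $|\ell_i(f)|\lesssim\varepsilon$ and $|\ell_i(f)-\ell_i(f')|\lesssim\|f-f'\|_\infty$.

*Step 1: only about $N$ observations matter.* Assign to each $f$ a point $\tilde f$ within distance $t$, in a fixed $t$-net of $\mathcal F$. If $t\theta^{-\beta}$ exceeds a small constant, let $\mathcal B(\tilde f)=I$, which has cardinality $\lesssim N$.

Otherwise, the Landau–Kolmogorov inequality gives $\|\nabla(f-\tilde f)\|_\infty\le\theta/2$. In that case, let $\mathcal B(\tilde f)$ be the set of $i$ such that $S_i$ meets $Z_{e_i}(\tilde f-\Gamma_i)$, where $e_i$ is the direction of $S_i$. There are $2^d$ possible directions, and $t\ge\theta\delta$. By Lemma 3.2, $|\mathcal B(\tilde f)|$ is binomial with mean $\lesssim nt\theta^{-\beta}$. Taking exponential moments and summing over the net, we see that, in both cases,
$$\widehat N=\max_{\tilde f}|\mathcal B(\tilde f)|\qquad\text{satisfies}\qquad\mathbb E\widehat N\lesssim N.$$

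Now let $i\notin\mathcal B(\tilde f)$ and $u=f-\Gamma_i$. At any point of $S_i$ where $|u|\le6\varepsilon$, we have $|\tilde f-\Gamma_i|\le7t$, and therefore $|\partial_{e_i}u|<\theta$. There are two possibilities.

- If $|u|>4\varepsilon$ on all of $S_i$, then $\ell_i(f)=0$ by (7).
- Otherwise $|u|\le4\varepsilon$ at some point of $S_i$. Since $\theta\delta=b\varepsilon\le\varepsilon$, the function $|u|$ cannot reach $6\varepsilon$ on $S_i$, and the oscillation of $u$ on $S_i$ is at most $b\varepsilon$. The finite difference vanishes on polynomials of degree less than $R$. Lemma 3.1 and (6) then give $|\ell_i(f)|\lesssim\delta^s+\varepsilon/n\lesssim r$.

Up to an error $O(r)$, we may thus replace $\ell_i(f)$ by $m_i(f)=\ell_i(f)\mathbf 1_{\{i\in\mathcal B(\tilde f)\}}$.

*Step 2: chaining.* Condition on the sample and on the $\Gamma_i$. For $\tau\le\varepsilon\le t$, partition $\mathcal F$ into $\exp(O(\tau^{-d/s}))$ classes of diameter at most $\tau$, on each of which $\tilde f$ is constant. Within a class, the vectors $m(f)$ differ by $O(\tau\widehat N^{1/2})$ in Euclidean norm and by $O(\tau\widehat N)$ in $\ell^1$ norm. Also, $|m(f)|_2\lesssim\varepsilon\widehat N^{1/2}$.

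We chain over dyadic $\tau$, from $\varepsilon$ down to a level $\eta\le\varepsilon$. Each link is bounded by the sub-Gaussian maximal inequality, and the remainder by its $\ell^1$ norm. Since $d\ge2s$, taking expectations gives
$$\mathbb E\sup_f\Big|\sum_i\xi_im_i(f)\Big|\lesssim\eta N+N^{1/2}\eta^{1-d/(2s)}\log(2/\eta).$$
If $N^{-s/d}\le\varepsilon$, we take $\eta=N^{-s/d}$. Otherwise we use the trivial bound $\varepsilon N$. As $N$ is at most polynomial in $n$, we get in both cases
$$\mathbb E\,D(\Gamma)\lesssim r+\frac{\log n}n\min\{\varepsilon N,\ N^{1-s/d}\}.$$

*Step 3: the exponents.* We have $N\le b^{-\beta}N_0$, where $N_0=nt(\delta/\varepsilon)^\beta+t^{-d/s}$. It remains to show that
$$\min\{\varepsilon N_0,\ N_0^{1-s/d}\}\le2nr.$$
Let $h=(nr)^{-1/(d-s)}$. The second inequality in (4) implies $nh^{d+\beta}\le1$. At $\varepsilon=h^s$, we have $\delta=h^2$, $t=h^s$ and $t(\delta/\varepsilon)^\beta=h^\beta$.

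Suppose that $\varepsilon\ge h^s$. Then $t=\varepsilon$. The quantity $\varepsilon(\delta/\varepsilon)^\beta$ is proportional to $\varepsilon^{1-\beta(1-2/d)}$, which is nonincreasing because $d\ge2s$. Hence $N_0\le nh^\beta+h^{-d}\le2h^{-d}$, and $N_0^{1-s/d}\le2h^{s-d}=2nr$.

Suppose that $r\le\varepsilon\le h^s$. Then $t=\delta^{s/2}$ and $\varepsilon t^{-d/s}=nr$. The quantity $\varepsilon t(\delta/\varepsilon)^\beta$ is proportional to a power of $\varepsilon$, so we only need to bound it at the two endpoints.

- At $\varepsilon=h^s$, it equals $h^{s+\beta}\le h^{s-d}/n=r$.
- At $\varepsilon=r$, we have $\delta=n^{-2/d}$ and $t=n^{-s/d}$. The first inequality in (4) gives $\delta/r\le n^{(s-1)/d}$, so the quantity is again at most $r$.

Hence $\varepsilon N_0\le2nr$. ∎

**Proposition 5.4.** *At every fine scale, $\mathbb E|T_\varepsilon-\Psi_\varepsilon|\lesssim\varepsilon n^{-1/2}+r\,b^{-\beta}\log n$.*

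*Proof of Proposition 5.4.* Given fold $I$, the estimator $T_\varepsilon$ is a mean of i.i.d. terms indexed by $j\in J$. The $j$-th term is bounded by
$$C\varepsilon\Big(1+\frac1n\sum_{i\in I}|\kappa(X_i,X_j)|\Big).$$
By (5), the expected conditional variance of $T_\varepsilon$ is therefore
$$\lesssim\frac{\varepsilon^2}n\Big(1+\frac1{n\delta^d}\Big)=\frac{\varepsilon^2}n+r^2.$$

Next, $\int B_g(x',f(x'))\,dx'=-\int\ell(f;x,g)\,dx$ and $g_i(X_i)=Y_i$. Writing $\mathbb E'$ for the expectation over an independent copy $\Gamma'$ of $\Gamma$, we get
$$\mathbb E[T_\varepsilon\,|\,I]=\frac1n\sum_{i\in I}\mathbb E'k_\varepsilon(Y_i,\Gamma'(X_i))+\mathbb E'\Big[\frac1n\sum_{i\in I}\bar\ell(\Gamma';X_i,g_i)\Big].$$
The first term is a mean of i.i.d. variables of size $O(\varepsilon)$ with expectation $\Psi_\varepsilon$. Since $\Gamma'\in\mathcal F$, the second term is at most $D(g)$ in absolute value. We conclude by (10) and Lemma 5.3. ∎

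### 5.4 The final estimator

*Proof of Theorem 5.1.* It remains to produce the term $-a$ of the influence function. Take a regular grid with mesh of order $n^{-1/(2d)}$. Let $\hat p(\cdot|x)$ be the empirical c.d.f. of the outputs in $K$ whose inputs lie in the cell of $x$, with $\hat p=0$ if there are none. Set
$$\hat a(x)=\int\hat p(z|x)^2\,dQ_n(z).$$
Each cell contains of order $n^{1/2}$ points on average, and
$$\int|p(z|x)-p(z|x')|\,dQ(z)\le\mathbb E|F_Y(\Gamma(x))-F_Y(\Gamma(x'))|\lesssim|x-x'|.$$
Moreover, $\hat p(z|x)^2$ is monotone in $z$, so replacing $Q_n$ by $Q$ in $\hat a$ has a uniformly vanishing effect. It follows that $\|\hat a-a\|_2=o_{\mathbb P}(1)$. Define
$$\widehat\Psi^K=\sum_\varepsilon\overline T_\varepsilon-\Big(\mathbb P_{I\cup J}\,\hat a-\int\hat a(x)\,dx\Big).$$

By Proposition 5.4, (6) and $\beta\le2$, the fine scales contribute a total error $o_{\mathbb P}(n^{-1/2})+O_{\mathbb P}(rb^{-2}\log^2n)$. Together with (8) and Proposition 5.2, this gives
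$$\widehat\Psi^K-\Psi=(\mathbb P_{I\cup J}-P)(\varphi-a)+\int\psi_z\,d(Q_n-Q)(z)+o_{\mathbb P}(n^{-1/2})+O_{\mathbb P}(n^{-\rho+3\gamma}).$$
Let $\widehat\Psi_n$ be the average of $\widehat\Psi^K$ over the three choices of the fold $K$. Its linear term is the centered mean of $\varphi(x,y)-a(x)+\psi_y$ over the whole sample, that is, the empirical mean of $\widetilde\Psi$. ∎
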